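# Redundancy of Erroneous Tables in Rational Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table $\{(x_j,y_j)\}_{j=1}^N$ is redundant for a fraction $p/q$ if the fraction takes more than $\deg p+\deg q+1$ of its values. We ask for how many fractions one table can be redundant. First we treat the interpolants given by the Hankel polynomial construction for a table with nonzero values. If the nodes are generic (algebraically independent), these interpolants have at most $3N$ unattainable points altogether, and $N-2$ can occur. For arbitrary nodes the total is at most $\frac32N^{5/3}$, and for some real tables it is at least of the order $N^{3/2}$. Next we treat all fractions. For generic nodes in any characteristic and for arbitrary values, at most $2^{O(\varepsilon^{-4})}$ fractions with $\deg p\le n$, $\deg q\le m$ take $n+m+\varepsilon N$ or more values of the table. Thus rational interpolation at generic nodes attains the list decoding capacity with bounded lists.

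**Keywords:** Rational interpolation, Hankel polynomials, unattainable points, error correction, list decoding

**MSC 2020:** 41A20, 41A05, 94B65, 42C05.

## 1 Introduction

Consider the table

$$
\begin{array}{c|c|c|c|c} x&x_1&x_2&\dots&x_N\\ \hline y&y_1&y_2&\dots&y_N\end{array}\tag{1.1}
$$

with distinct nodes, and let $W(x)=\prod_{j=1}^N(x-x_j)$. The table generates the **Hankel polynomials**

$$
\mathcal H_m(x)=\begin{vmatrix}\tau_0&\tau_1&\dots&\tau_m\\ \vdots&&&\vdots\\ \tau_{m-1}&\tau_m&\dots&\tau_{2m-1}\\ 1&x&\dots&x^m\end{vmatrix},\qquad \tau_k=\sum_{j=1}^N\frac{y_jx_j^k}{W'(x_j)}.\tag{1.2}
$$

Jacobi [9] used them as denominators of rational interpolants. Kronecker [11] noticed that an interpolant may miss some entries of the table; these are called its **unattainable points**.

Uteshev and Baravy [15] compute the interpolants for all the splittings $\deg p+\deg q=N-1$ by one recursion. They also show that the zeros of (1.2) locate the errors in a corrupted table of a polynomial. They point out that the undamaged values should be redundant for the function sought, and their Example 4.4 contains a table which is redundant for two different polynomials. This suggests the question of the present paper: *for how many rational functions, and by how much in total, can one table be redundant?*

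For a fraction $r=p/q$ in lowest terms, set

$$
S(r)=\{j: r(x_j)=y_j\},\qquad E(r)=N-|S(r)|,\qquad \rho(r)=|S(r)|-\deg p-\deg q-1,
$$

with both degrees taken as zero for $r\equiv0$. We call $\rho(r)$ the **redundancy** of the table for $r$. The nodes are called **generic** if they are algebraically independent over the prime field. The values $y_j$ may depend on the nodes in any way.

In Section 2 we recall that, for nonzero $y_j$, the Hankel construction yields exactly the fractions with $\rho(r)\ge E(r)$. Their total redundancy differs by less than $N$ from the total number $Z$ of their unattainable points. For one fixed splitting of the degrees, the tables with unattainable points were described by Cortadellas Benítez, D'Andrea and Montoro [4]. We have not found the whole family treated in the literature, and estimating each splitting separately gives only $Z\le N^2/4$. In Section 3 we prove that $Z\le\frac32N^{5/3}$, and we construct real tables with $Z\ge(\sqrt3/\pi-o(1))N^{3/2}$. In Section 4 we show that for generic nodes the maximum of $Z$ lies between $N-2$ and $3N$.

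Section 5 deals with all fractions with $\deg p\le n$, $\deg q\le m$. For arbitrary nodes, Wu's algorithm [16] finds those with $|S(r)|>\sqrt{N(n+m)}$. For random nodes, the method of Ferber, Kwan and Sauermann [5] applies to nonlinear families, but requires $|S(r)|$ to exceed $n+m$ by a constant factor; its refinement [8] uses linearity. Much more is known for polynomials. Brakensiek, Gopi and Makam [3] proved that, for generic nodes, any $L\ge2$ distinct polynomials of degree at most $n<N$ satisfy

$$
\sum_{a=1}^L\bigl(|S(p_a)|-n-1\bigr)<N-n-1.\tag{1.3}
$$

Over prime fields, the number of polynomials with $|S(p)|\ge n+\varepsilon N$ is now known to be at most polynomial in $N$ for all nodes [2, 10]. It is bounded for progressions in large enough fields [17], but it is not bounded in general [1].

We show that the analogue of (1.3) for fractions is false. Nevertheless, for generic nodes the number of fractions with $|S(r)|\ge n+m+\varepsilon N$ is bounded in terms of $\varepsilon$ alone (Theorem 5.1). The threshold $n+m$ is the best possible.

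**Remark 1.1.** Throughout, the ground field $K$ is algebraically closed, of any characteristic; we enlarge it when convenient. For fixed $N$, the tuples of nodes for which the conclusion of Theorem 4.1 or 5.1 fails form a constructible set defined over the prime field, by Chevalley's theorem. This set has no generic point, so it lies in a hypersurface. In particular, both conclusions hold for almost all real nodes.

## 2 The Hankel Interpolants

In Sections 2–4 we assume that all $y_j\neq0$. For $n+m=N-1$, the linear system

$$
p(x_j)=y_jq(x_j)\quad(j=1,\dots,N),\qquad \deg p\le n,\ \deg q\le m\tag{2.1}
$$

has a nontrivial solution. All such solutions define the same fraction $r_{n,m}$, since $p\tilde q-\tilde pq$ has $N$ zeros and degree less than $N$. We call these fractions the **Hankel interpolants** of the table.

**Example 2.1.** Find the unattainable points for the table

$$
\begin{array}{c|c|c|c|c|c} x&-2&-1&0&1&2\\ \hline y&1&-1&1&-1&1\end{array}
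$$

**Solution.** Up to numerical factors, $\mathcal H_1,\dots,\mathcal H_4$ are

$$
x,\qquad x^2-1,\qquad 2x^3-5x,\qquad 2x^4-8x^2+3.
$$

The interpolants $r_{4,0}$ and $r_{0,4}$ satisfy the whole table. The fractions $r_{3,1}=(2x^2-5)/3$ and $r_{1,3}=3/(2x^2-5)$ miss the node $0$, and $r_{2,2}=1$ misses the nodes $\pm1$. The total is $4$. $\square$

To cover the cases where some Hankel determinants vanish, we use the Euclidean algorithm. Let $f$ be the interpolation polynomial of the table. Set $P_0=W$, $P_1=f$, $Q_0=0$, $Q_1=1$, and continue both sequences by

$$
V_{k+1}=A_kV_k-V_{k-1}\qquad(k=1,\dots,s).\tag{2.2}
$$

Here $A_k$ is the quotient on dividing $P_{k-1}$ by $P_k$, and $P_{s+1}=0$. Put $d_k=\deg A_k\ge1$ and $m_k=d_1+\dots+d_{k-1}$. Then $\deg Q_k=m_k$ and $\deg P_k=N-m_{k+1}$ for $1\le k\le s$. Since $f$ and $W$ are coprime, $m_{s+1}=N$. Two consecutive polynomials $Q_k$ have no common zero.

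Let $D_{a,k}$, $k\ge a$, be the solution of (2.2) with $D_{a,a}=0$, $D_{a,a+1}=1$. For $k>a$ it depends only on $A_{a+1},\dots,A_{k-1}$ and has degree $m_k-m_{a+1}$. Any solution of (2.2) satisfies

$$
V_k=V_{a+1}D_{a,k}-V_aD_{a+1,k}\qquad(k>a),\tag{2.3}
$$

as one checks for $k=a+1$ and $k=a+2$. In particular,

$$
D_{a,k}=A_{a+1}D_{a+1,k}-D_{a+2,k}\qquad(k\ge a+2).\tag{2.4}
$$

Hence $D_{a,k}$ and $D_{a+1,k}$ are coprime, and for $k\ge a+2$ the polynomial part of their ratio is $A_{a+1}$. Another consequence of (2.3) is

$$
Q_a(x_j)=0\ \Longrightarrow\ Q_k(x_j)=Q_{a+1}(x_j)D_{a,k}(x_j)\ \text{ for }k\ge a,\quad\text{with }Q_{a+1}(x_j)\ne0.\tag{2.5}
$$

The next theorem collects known facts (cf. [4, 6, 15]) in the form we need.

**Theorem 2.1.**

(a) *The Hankel interpolants are the $s$ distinct fractions $r_k=P_k/Q_k$, $1\le k\le s$. Every nonzero $\mathcal H_m$ with $1\le m<N$ is proportional to one of $Q_1,\dots,Q_s$.*

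(b) *The node $x_j$ is unattainable for $r_k$ if and only if $Q_k(x_j)=0$. The polynomials $Q_0$ and $Q_{s+1}$ vanish at every node.*

(c) *One has $\rho(r_k)=E(r_k)+d_k-1$. A fraction $r$ is a Hankel interpolant if and only if $\rho(r)\ge E(r)$.*

**Proof.** By (2.3),

$$
P_k=fQ_k-WD_{1,k},\qquad Q_k=D_{0,k}.\tag{2.6}
$$

So $(P_k,Q_k)$ solves (2.1) for $m_k\le m<m_{k+1}$. The fractions $r_k$ are distinct because $\deg P_k-\deg Q_k$ strictly decreases. For such $m$ and for $0\le i<m$,

$$
\sum_j\frac{y_jQ_k(x_j)x_j^i}{W'(x_j)}=\sum_j\frac{P_k(x_j)x_j^i}{W'(x_j)}=0,
$$

since $\deg(x^iP_k)\le N-2$. Thus the first $m$ rows of (1.2) annihilate the coefficient vector of $Q_k$. If $\mathcal H_m\not\equiv0$, their kernel is spanned by the coefficient vector of $\mathcal H_m$. This proves (a).

We have $f-r_k=WD_{1,k}/Q_k$, where $D_{1,k}$ is coprime to $Q_k$ and $W$ has simple zeros. This difference vanishes at $x_j$ exactly when $Q_k(x_j)\ne0$. Also, (2.6) with $k=s+1$ shows that $W$ divides $Q_{s+1}$. This proves (b).

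The polynomial $\gcd(P_k,Q_k)=\gcd(W,Q_k)$ has degree $E(r_k)$, which gives the formula in (c). Conversely, $\rho(r)\ge E(r)$ means that $\deg p+\deg q+2E(r)\le N-1$. Multiplying $p$ and $q$ by the error locator polynomial $\prod_{j\notin S(r)}(x-x_j)$ then gives a solution of (2.1) for suitable $n,m$. $\square$

Therefore the total number of unattainable points and the total redundancy are

$$
Z=\sum_{k=1}^sE(r_k),\qquad \sum_{k=1}^s\rho(r_k)=Z+N-s.\tag{2.7}
$$

## 3 Unattainable Points: Arbitrary Nodes

**Problem 1.** How large can $Z$ be for a table with $N$ nodes?

By (2.5), a node at which both $Q_a$ and $Q_b$ vanish, $a<b$, is a zero of $D_{a,b}$. The resulting bound on the number of common zeros is classical for orthogonal polynomials, and is sharp for a single pair [7]. We apply it to all pairs at once.

**Theorem 3.1.** *For every table with nonzero values, $Z\le\frac32N^{5/3}$.*

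**Proof.** The number $Z$ counts the pairs $(j,a)$ with $1\le a\le s$ and $Q_a(x_j)=0$. For such a pair let $b\le s+1$ be the least index greater than $a$ with $Q_b(x_j)=0$. Call $\ell=m_b-m_a$ the length of the pair.

The numbers $a$ and $\ell$ determine $b$, and $x_j$ is a zero of $D_{a,b}$, whose degree is at most $\ell-1$. Hence at most $Ng^2/2$ pairs have length at most $g$. For each node the lengths sum to at most $N$, so at most $N^2/g$ pairs have length greater than $g$. Take $g=N^{1/3}$. $\square$

A table has $2N$ parameters and each unattainable point imposes one equation, so one might expect $Z=O(N)$. This is false.

**Theorem 3.2.** *There exist real tables with nonzero values for which $Z\ge(\sqrt3/\pi-o(1))N^{3/2}$ as $N\to\infty$.*

**Proof.** List the reduced fractions in $(0,1)$ in order of nondecreasing denominator. Let $a_j/g_j$ be the $j$th of them, and put $x_j=\cos(\pi a_j/g_j)$. Set

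$$
\mathcal L(P)=\int_{-1}^1P(x)\sqrt{1-x^2}\,dx,\qquad y_j=c+\mathcal L\Bigl(\frac{W(x)}{x-x_j}\Bigr),
$$

with real $c$ chosen so that all $y_j\ne0$. For $k\le N-2$ one has $\sum_jx_j^k/W'(x_j)=0$, and the Lagrange formula gives $\tau_k=\mathcal L(x^k)$.

So for $1\le m\le(N-1)/2$ the polynomial $\mathcal H_m$ is the $m$th orthogonal polynomial of $\mathcal L$. It is therefore a nonzero multiple of the Chebyshev polynomial $U_m$, where $U_m(\cos t)=\sin((m+1)t)/\sin t$. It vanishes at $x_j$ whenever $g_j$ divides $m+1$. By Theorem 2.1,

$$
Z\ge\sum_{j=1}^N\Bigl\lfloor\frac{N+1}{2g_j}\Bigr\rfloor\ge\frac N2\sum_{j=1}^N\frac1{g_j}-N.
$$

Euler's function satisfies $\sum_{g\le G}\varphi(g)\sim3G^2/\pi^2$ and $\sum_{g\le G}\varphi(g)/g\sim6G/\pi^2$. Hence $g_N\sim\pi\sqrt{N/3}$ and $\sum_j1/g_j\sim2\sqrt{3N}/\pi$. $\square$

## 4 Unattainable Points: Generic Nodes

The nodes in Theorem 3.2 are very special. Suppose now that the nodes are given and only the values may be chosen.

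**Example 4.1.** For any $N\ge4$ given nodes, find a table with $Z\ge N-2$.

**Solution.** Take

$$
\begin{aligned}
r&=1,&\tilde r&=1+\alpha(x-x_1)(x-x_2)&&\text{for odd }N,\\
r&=x-\alpha,&\tilde r&=\frac{(x_1-\alpha)(x_2-\alpha)}{x_1+x_2-\alpha-x}&&\text{for even }N.
\end{aligned}
$$

For all but finitely many $\alpha$, these fractions have no zeros or poles at the nodes, and they agree only at $x_1,x_2$. Assign the values of $\tilde r$ to $\lceil(N-2)/2\rceil$ of the nodes $x_3,\dots,x_N$, and the values of $r$ to all remaining nodes. Both fractions are Hankel interpolants by Theorem 2.1(c), and $E(r)+E(\tilde r)=N-2$. $\square$

**Theorem 4.1.** *For generic nodes and arbitrary nonzero values, $Z\le N+2s$. Consequently,*

$$
Z\le\sum_{k=1}^s\rho(r_k)\le3N.
$$

**Proof.** The equations $Q_k(x_j)=0$ need not be independent, so counting them does not suffice. We show instead that many such equations force many algebraic relations among the coefficients of the quotients $A_k$.

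We may assume that $K$ has infinite transcendence degree. For $0\le a\le b\le s+1$, let $F[a,b]$ be the algebraic closure in $K$ of the field generated by the coefficients of the $A_k$ with $a<k<b$. Let $h[a,b]$ be its transcendence degree over the prime field. Let $t_j[a,b]$ be the number of indices $k$ with $a\le k\le b$ and $Q_k(x_j)=0$. By (2.5),

$$
t_j[a,b]\ge2\ \Longrightarrow\ x_j\in F[a,b].\tag{4.1}
$$

Put

$$
d[a,b]=\sum_{a<k<b}d_k,\qquad \nu[a,b]=\sum_{a<k<b}(d_k+1),\qquad T[a,b]=\sum_{j=1}^N\max\{t_j[a,b]-2,\,0\}.
$$

We prove by induction on $b-a$ that

$$
T[a,b]\le2\bigl(\nu[a,b]-h[a,b]\bigr)+d[a,b].\tag{4.2}
$$

For the interval $[0,s+1]$ one has $T=Z$, $\nu=N+s$, $d=N$, and $h\ge N$ by (4.1). So (4.2) and (2.7) imply the theorem.

If $h[a,b]=0$, then $T[a,b]=0$ by (4.1), and (4.2) holds. This covers the case $b-a\le1$. Otherwise let $c$ be the least index with $F[a,c]=F[a,b]$, so that $a+2\le c\le b$. Put

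$$
F=F[a,c-1],\qquad G=F[c-2,b],\qquad \theta=h[a,b]-h[a,c-1].
$$

The field $F[a,b]$ is algebraic over the extension of $F$ by the coefficients of $A_{c-1}$. Hence $1\le\theta\le d_{c-1}+1$.

Choose an embedding $\sigma:F[a,b]\to K$ which is the identity on $F$ and sends a transcendence basis over $F$ to elements algebraically independent over $F[a,b]$. The coefficients of $\sigma A_{c-1}$ then have transcendence degree $\theta$ over $F[a,b]$. In particular, $\sigma A_{c-1}\ne A_{c-1}$. Let $M$ be the algebraic closure of the compositum of $G$ and $\sigma G$.

Let $J$ be the set of $j$ for which $t_j[a,c-1]$ and $t_j[c,b]$ are both positive and have sum at least $3$. Let $J_2\subseteq J$ consist of those $j$ for which both numbers are at least $2$.

**Lemma 4.1.** *If $j\in J$, then $x_j\in M$.*

**Proof of Lemma 4.1.** If $t_j[c,b]\ge2$, then $x_j\in G$ by (4.1). Otherwise $t_j[a,c-1]\ge2$, and so $x_j\in F$. Choose $i,k$ with $a\le i\le c-2$, $c\le k\le b$ and $Q_i(x_j)=Q_k(x_j)=0$. The numbers $\alpha=D_{i,c-1}(x_j)$ and $\beta=D_{i,c-2}(x_j)$ lie in $F$. By (2.5) they are proportional to $Q_{c-1}(x_j)$ and $Q_{c-2}(x_j)$, so they are not both zero. By (2.3),

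$$
\alpha D_{c-2,k}(x_j)-\beta D_{c-1,k}(x_j)=0.
$$

Since $\sigma$ fixes $\alpha$, $\beta$ and $x_j$, the same equality holds for the polynomials $\sigma D_{c-2,k}$ and $\sigma D_{c-1,k}$. Thus $x_j$ is a zero of

$$
D_{c-2,k}\cdot\sigma D_{c-1,k}-\sigma D_{c-2,k}\cdot D_{c-1,k}\in M[x].
$$

This polynomial is not identically zero. Indeed, by (2.4), the fraction $D_{c-2,k}/D_{c-1,k}$ and its image under $\sigma$ have the different polynomial parts $A_{c-1}$ and $\sigma A_{c-1}$. $\square$

**Proof of Theorem 4.1 (continued).** For each of the functions $\phi=T,\nu,h,d$, write

$$
\Delta\phi=\phi[a,b]-\phi[a,c-1]-\phi[c,b].
$$

Then $\Delta T=|J|+|J_2|$ and $\Delta h=\theta-h[c,b]$. Up to algebraic closure, $G$ is obtained from $F[c,b]$ by adjoining $\Delta\nu$ coefficients. Therefore

$$
\operatorname{trdeg}G\le h[c,b]+\Delta\nu=\Delta\nu-\Delta h+\theta.
$$

For $j\in J_2$ the node $x_j$ lies in $F\cap G$, and hence in $G\cap\sigma G$. These nodes are algebraically independent, so

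$$
\operatorname{trdeg}M\le2(\Delta\nu-\Delta h+\theta)-|J_2|.\tag{4.3}
$$

On the other hand, $M$ contains the nodes $x_j$, $j\in J$, which lie in $F[a,b]$. It also contains the coefficients of $\sigma A_{c-1}$. So $\operatorname{trdeg}M\ge|J|+\theta$. If $c<b$, then $\theta\le d_{c-1}+d_c=\Delta d$, and (4.3) gives

$$
\Delta T\le2(\Delta\nu-\Delta h)+\Delta d.\tag{4.4}
$$

If $c=b$, then all the nodes $x_j$, $j\in J$, lie in $F$. The coefficients of $A_{c-1}$ and $\sigma A_{c-1}$ together have transcendence degree $2\theta$ over $F$. So $\operatorname{trdeg}M\ge|J|+2\theta$, and (4.4) holds again.

Adding (4.4) to the inequalities (4.2) for the shorter intervals $[a,c-1]$ and $[c,b]$ completes the induction. $\square$

**Remark 4.1.** The conjugate field $\sigma G$ plays the role of the conditionally independent copy in the proof of the Zhang–Yeung information inequality [18].

## 5 Rational Interpolation: Erroneous Table

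By Theorem 2.1(c), the Hankel construction misses a fraction as soon as its errors outnumber its redundancy. We now count all fractions, and we allow zero values in the table.

**Problem 2.** How many fractions $r=p/q$ with $\deg p\le n$, $\deg q\le m$ can satisfy

$$
|S(r)|\ge n+m+\varepsilon N\ ?\tag{5.1}
$$

For polynomials, the answer follows from the linear bound (1.3) on the total redundancy. No such bound holds for fractions.

**Example 5.1.** For generic nodes and even $N$, find a table which is redundant for at least $N(N-2)/8$ fractions.

**Solution.** Put $y_{2i-1}=x_{2i}$ and $y_{2i}=x_{2i-1}$. Any two of the pairs $\{x_{2i-1},x_{2i}\}$ determine a symmetric equation $\alpha xy+\beta(x+y)+\gamma=0$ which both of them satisfy. It does not factor, because the pairs are disjoint. By genericity, $\alpha\beta\ne0$ and no third pair satisfies it. So the fraction $-(\beta x+\gamma)/(\alpha x+\beta)$ takes exactly four values of the table and has redundancy $1$. There are $\binom{N/2}2$ such fractions. $\square$

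**Theorem 5.1.** *Let the nodes be generic and the values arbitrary. Let $0<\varepsilon\le1/2$ and $u=\lceil2/\varepsilon^2\rceil$. For any $n,m\ge0$, at most $2^{u^2}$ fractions with $\deg p\le n$, $\deg q\le m$ satisfy (5.1).*

**Proof.** The idea is to gather the nodes into small clusters by means of a valuation. Near each cluster, the ultrametric inequality forces two fractions to meet at further points besides the nodes. In total they will meet more than $n+m$ times, which is impossible.

Call a colouring of $\{1,\dots,L\}$ **balanced** if it uses at most three colours, each at most $L/2$ times. A **pairing** is a probability distribution $\gamma$ on the pairs $(a,b)$, $a\ne b$, both of whose marginals are uniform on $\{1,\dots,L\}$. It **crosses** a colouring if $a$ and $b$ always have different colours. We write $\mathbb E_\gamma$ for the mean value with respect to $\gamma$.

**Lemma 5.1.** *Let $N\ge4u$, and let more than $2^{u^2}$ subsets of $\{1,\dots,N\}$ be given. One can choose $L\ge2$ of them, $S_1,\dots,S_L$, a partition of $\{1,\dots,N\}$ into blocks $B$ of size $u$ (one block may be smaller), and numbers $\lambda_B$ with $\sum_B\lambda_B<\varepsilon N$, so that the following holds. For every block $B$, every balanced colouring is crossed by a pairing $\gamma$ such that*

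$$
\mathbb E_\gamma|S_a\cap S_b\cap B|\ge\frac1L\sum_{a=1}^L|S_a\cap B|-\lambda_B.\tag{5.2}
$$

**Proof of Lemma 5.1.** Denote entropy by $\operatorname{Ent}$ and mutual information by $I$, with natural logarithms. For a nonempty subfamily $\mathcal F$, pick a set from $\mathcal F$ uniformly at random. Let $X_j$ be the indicator that it contains $j$, and write $X_J=(X_j)_{j\in J}$. Choose $\mathcal F=\{S_1,\dots,S_L\}$ so as to maximize

$$
\Psi(\mathcal F)=\ln|\mathcal F|-\frac{u^2}N\sum_{j=1}^N\operatorname{Ent}(X_j).
$$

The whole family has $\Psi>0$, while a single set has $\Psi=0$. So $L\ge2$.

Let $|J|\le u$, and split $\mathcal F$ into classes according to the value of $X_J$. The mean of $\Psi$ over the classes, weighted by their sizes, equals

$$
\ln L-\operatorname{Ent}(X_J)-\frac{u^2}N\sum_j\operatorname{Ent}(X_j\mid X_J).
$$

It does not exceed $\Psi(\mathcal F)$. Hence

$$
\sum_{j=1}^NI(X_j;X_J)\le\frac N{u^2}\operatorname{Ent}(X_J)\le\frac{N\ln2}u.\tag{5.3}
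$$

Order $\{1,\dots,N\}$ at random and cut it into consecutive blocks of size $u$. Put

$$
\kappa(B)=\sum_{j\in B}\operatorname{Ent}(X_j)-\operatorname{Ent}(X_B).
$$

By the chain rule, $\kappa(B)$ is the sum over $j\in B$ of the terms $I(X_j;X_J)$, where $J$ is the set of predecessors of $j$ in its block. Fix a position in the ordering. Given $J$, the index $j$ in that position is uniform among at least $3N/4$ indices. So by (5.3) its term has mean value at most $4\ln2/(3u)<1/u$. We may therefore fix a partition with $\sum_B\kappa(B)\le N/u$. Set

$$
\lambda_B=\sqrt{\tfrac12|B|\,(\kappa(B)+\ln3)}.
$$

There are at most $5N/(4u)$ blocks, so the Cauchy–Schwarz inequality gives

$$
\sum_B\lambda_B\le N\sqrt{\frac{1+\frac54\ln3}{2u}}<N\sqrt{\frac2u}\le\varepsilon N.
$$

Now fix a block $B$ and a balanced colouring $\chi$, with colour frequencies $\beta_1,\beta_2,\beta_3\le1/2$. Let $\Pi$ be the product of the distributions of the $X_j$, $j\in B$. For each colour $i$ in use, let $\Pi_i$ be the distribution of $X_B$ given that colour. In terms of the relative entropy (see the Appendix),

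$$
\sum_i\beta_i\operatorname{KL}(\Pi_i\|\Pi)=\sum_{j\in B}\operatorname{Ent}(X_j)-\operatorname{Ent}(X_B\mid\chi)\le\kappa(B)+\ln3.
$$

By Marton's inequality, a uniform index $a_i$ of colour $i$ can be coupled with a vector $Y$ of distribution $\Pi$ so that the mean Hamming distance $\delta_i$ between $X_B(a_i)$ and $Y$ is at most $\sqrt{|B|\operatorname{KL}(\Pi_i\|\Pi)/2}$. By concavity, $\sum_i\beta_i\delta_i\le\lambda_B$. Use one vector $Y$ for all the colours, choosing the $a_i$ independently given $Y$.

Independently of this, choose an ordered pair $(i,i')$ of distinct colours with probability $\frac12-\beta_{i''}$, where $i''$ is the third colour. These six probabilities sum to $1$, and each of $i,i'$ has the distribution $(\beta_1,\beta_2,\beta_3)$. So the distribution $\gamma$ of $(a,b)=(a_i,a_{i'})$ is a pairing which crosses $\chi$. By the triangle inequality, $\mathbb E_\gamma|(S_a\triangle S_b)\cap B|\le2\lambda_B$. Since

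$$
2|S_a\cap S_b\cap B|=|S_a\cap B|+|S_b\cap B|-|(S_a\triangle S_b)\cap B|,
$$

inequality (5.2) follows. $\square$

**Lemma 5.2.** *Let $v:K\to\mathbb R\cup\{\infty\}$ be a valuation, and let $t_1,\dots,t_L\in K$ be distinct, $L\ge2$. There exist a balanced colouring and real numbers $\omega_a$ such that $v(t_a-t_b)\ge\omega_a+\omega_b$ for all $a\ne b$, with equality whenever $a$ and $b$ have different colours.*

**Proof of Lemma 5.2.** Consider the balls $\{t:v(t-t_a)\ge v(t_b-t_a)\}$, $a\ne b$. One of them contains all the points. Among those containing more than $L/2$ points, choose one with the largest $v(t_b-t_a)$. An affine substitution shifts all the values $v(t_a-t_b)$ by one constant, so we may assume that this ball is $\{t:v(t)\ge0\}$.

Divide the points inside the ball into classes by the relation $v(t-t')>0$, and let the points outside form one more class. By the choice of the ball, no class has more than $L/2$ points. Put $\omega_a=\min\{0,v(t_a)\}$. Then

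$$
v(t_a-t_b)\ge\min\{\omega_a,\omega_b\}\ge\omega_a+\omega_b,
$$

with equality for points of different classes. While there are at least four classes, merge the two smallest; their union has at most $L/2$ points. The resulting classes give the colouring. $\square$

**Proof of Theorem 5.1 (continued).** Suppose that there are more than $2^{u^2}$ fractions. Two of them agree at no more than $n+m$ nodes, so their sets $S(r)$ are distinct. Thus $N>u^2\ge4u$. Apply Lemma 5.1 to these sets. Let $r_a=p_a/q_a$ be the fraction with $S(r_a)=S_a$, and for $a\ne b$ put

$$
C_{ab}=p_aq_b-p_bq_a.
$$

This is a nonzero polynomial of degree at most $n+m$. It vanishes at $x_j$ for $j\in S_a\cap S_b$.

Choose a node $z_B$ in each block. The $z_B$, together with the nonzero differences $x_j-z_B$ for $j\in B$, are algebraically independent. Give the former the weight $0$ and the latter the weight $1$. Assign to each nonzero polynomial in them over the prime field the least weight of its monomials. This defines a valuation, which extends to a valuation $v:K\to\mathbb R\cup\{\infty\}$. Its values include all rational numbers, and

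$$
v(z_B)=0,\qquad v(z_B-z_{B'})=0\ \text{ for }B\ne B',\qquad v(x_j-z_B)>0\ \text{ for }j\in B.
$$

Let $\mu_B(a,b)$ be the number of zeros $\zeta$ of $C_{ab}$, counted with multiplicity, in the disc $v(\zeta-z_B)>0$. These discs are disjoint. Hence

$$
\mu_B(a,b)\ge|S_a\cap S_b\cap B|,\qquad \sum_B\mu_B(a,b)\le n+m.\tag{5.4}
$$

Take a rational $\eta>0$ smaller than all the positive values $v(\zeta-z_B)$, where $B$ runs over the blocks and $\zeta$ over the zeros of all $q_a$ and $C_{ab}$. Choose $\xi_B\in K$ with $v(\xi_B-z_B)=\eta$. For each such zero, $v(\xi_B-\zeta)$ equals $\eta$ if $\zeta$ lies in the disc of $B$, and equals $\min\{0,v(\zeta)\}$ otherwise. In particular, $\xi_B$ is not one of these zeros. Factoring $C_{ab}=c_{ab}\prod_\zeta(x-\zeta)$, we get

$$
v(C_{ab}(\xi_B))=w(a,b)+\eta\,\mu_B(a,b),\qquad w(a,b)=v(c_{ab})+\sum_\zeta\min\{0,v(\zeta)\}.
$$

The function $w$ does not depend on $B$. The pairings form a nonempty compact set, so we may fix a pairing $\gamma_0$ which minimizes $\mathbb E_\gamma w$.

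For a block $B$, apply Lemma 5.2 to the distinct points $r_a(\xi_B)$, and add $v(q_a(\xi_B))$ to each $\omega_a$. This gives a balanced colouring and numbers $\omega_a$ such that

$$
w(a,b)+\eta\,\mu_B(a,b)\ge\omega_a+\omega_b,
$$

with equality for indices of different colours. Let $\gamma_B$ be the pairing provided by Lemma 5.1 for this block and this colouring. All pairings have the same marginals, so

$$
\mathbb E_{\gamma_0}(w+\eta\mu_B)\ge\frac2L\sum_a\omega_a=\mathbb E_{\gamma_B}(w+\eta\mu_B)\ge\mathbb E_{\gamma_0}w+\eta\,\mathbb E_{\gamma_B}\mu_B.
$$

Thus $\mathbb E_{\gamma_0}\mu_B\ge\mathbb E_{\gamma_B}\mu_B$ for every block. Sum over the blocks and use (5.4), (5.2) and (5.1):

$$
n+m\ge\sum_B\mathbb E_{\gamma_0}\mu_B\ge\sum_B\mathbb E_{\gamma_B}|S_a\cap S_b\cap B|\ge\frac1L\sum_a|S_a|-\sum_B\lambda_B>n+m.
$$

This contradiction proves the theorem. $\square$

The degrees need not be known in advance.

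**Corollary 5.1.** *For generic nodes, arbitrary values and $0<\varepsilon\le1$, the number of all fractions with $\rho(r)\ge\varepsilon N$ is at most $\lceil4/\varepsilon\rceil^2\,2^{\lceil8/\varepsilon^2\rceil^2}$.*

**Proof.** Divide $[0,N)$ into $\lceil4/\varepsilon\rceil$ intervals of length at most $\varepsilon N/4$. Classify the fractions by the intervals containing $\deg p$ and $\deg q$. If $n,m$ are the largest degrees in a class, then all its members satisfy $|S(r)|\ge n+m+\varepsilon N/2$. Apply Theorem 5.1 with $\varepsilon/2$. $\square$

**Remark 5.1.** The threshold $n+m$ cannot be lowered. If the values are algebraically independent over the nodes, every $n+m+1$ entries of the table define their own fraction. Then $\binom N{n+m+1}$ fractions have $|S(r)|>n+m$.

**Remark 5.2.** The choice of $\mathcal F$ in Lemma 5.1 is a form of correlation rounding [14]. Lemma 5.2 expresses the existence of a centroid in a tree. Identification of nodes is also a tool in Lovett's proof [12] of the GM-MDS theorem, on which (1.3) rests. Our proof does not use that theorem.

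## 6 Conclusions

At generic nodes, the Hankel interpolants of a table with nonzero values have total redundancy at most $3N$, which is sharp up to the constant. At the same nodes, only boundedly many fractions of any degrees can have redundancy at least $\varepsilon N$. The first statement fails for special nodes, and the second cannot be extended to all fractions of positive redundancy.

Two quantitative gaps remain. For arbitrary nodes we have only placed the exponent of growth of $Z$ between $3/2$ and $5/3$. In Theorem 5.1 the bound is $2^{O(\varepsilon^{-4})}$, whereas for polynomials the true order is $1/\varepsilon$. Our proof also gives no efficient algorithm for listing the fractions.

## 7 Appendix: Marton's Inequality

For distributions on a finite set, put $\operatorname{KL}(\Pi'\|\Pi)=\sum_z\Pi'(z)\ln\bigl(\Pi'(z)/\Pi(z)\bigr)$. The following result [13] was used in Lemma 5.1.

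**Theorem 7.1 (Marton).** *Let $\Pi$ be a product distribution on $\{0,1\}^k$, and let $\Pi'$ be any distribution on this set. There exist jointly distributed vectors $X$ and $Y$, with distributions $\Pi'$ and $\Pi$ respectively, whose mean Hamming distance is at most $\sqrt{k\operatorname{KL}(\Pi'\|\Pi)/2}$.*

## References

[1] Alrabiah O., Goyal R., Guruswami V. *Combinatorial limitations of list-decoding Reed–Solomon codes.* 2026. arXiv:2611.07607

[2] Brakensiek J., Chen Y., Putterman A., Zhang Z., Zheng K.Z. *Algorithmic list decoding of Reed–Solomon codes up to capacity.* 2026. arXiv:2609.08005

[3] Brakensiek J., Gopi S., Makam V. *Generic Reed–Solomon codes achieve list-decoding capacity.* Proc. STOC, 2023

[4] Cortadellas Benítez T., D'Andrea C., Montoro E. *The set of unattainable points for the rational Hermite interpolation problem.* 2017. arXiv:1704.08563

[5] Ferber A., Kwan M., Sauermann L. *List-decodability with large radius for Reed–Solomon codes.* 2020. arXiv:2012.10584

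[6] von zur Gathen J., Gerhard J. Modern Computer Algebra. Cambridge University Press, 2003

[7] Gibson P.C. *Common zeros of two polynomials in an orthogonal sequence.* J. Approx. Theory. 2000. V. 105, pp. 129–132

[8] Goldberg E., Shangguan C., Tamo I. *List-decoding and list-recovery of Reed–Solomon codes beyond the Johnson radius for any rate.* 2021. arXiv:2105.14754

[9] Jacobi C.G.J. *Über die Darstellung einer Reihe gegebner Werthe durch eine gebrochne rationale Function.* J. reine angew. Math. 1846. V. 30, pp. 127–156

[10] Jeronimo F.G. *Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes.* 2026. arXiv:2609.05870

[11] Kronecker L. *Zur Theorie der Elimination einer Variabeln aus zwei algebraischen Gleichungen.* Monatsber. Königl. Preuss. Akad. Wiss. Berlin. 1881, pp. 535–600

[12] Lovett S. *MDS matrices over small fields: a proof of the GM-MDS conjecture.* Proc. FOCS, 2018

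[13] Marton K. *Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration.* Ann. Probab. 1996. V. 24, pp. 857–866

[14] Raghavendra P., Tan N. *Approximating CSPs with global cardinality constraints using SDP hierarchies.* Proc. SODA, 2012

[15] Uteshev A.Yu., Baravy I. *Solution of interpolation problems via the Hankel polynomial construction.* 2016. arXiv:1603.08752

[16] Wu Y. *New list decoding algorithms for Reed–Solomon and BCH codes.* 2007. arXiv:cs/0703105

[17] Yuan C., Zhu R. *Explicit Reed–Solomon codes over prime fields of linear size for list decoding up to capacity.* 2026. arXiv:2612.20746

[18] Zhang Z., Yeung R.W. *On characterization of entropy function via information inequalities.* IEEE Trans. Inform. Theory. 1998. V. 44, pp. 1440–1452
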